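# Sharp approximation limits for weight optimization of frame structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-weight design of frames under compliance constraints can be solved globally by the Lasserre hierarchy, whose relaxations yield lower bounds and feasible designs. We determine how good such bounds can be in polynomial time. Consider linear-elastic frames with $n_\mathrm e$ Euler–Bernoulli elements whose moments of inertia are proportional to the $p$-th power of their areas, $p\in\{2,3\}$. We prove that, for every $\varepsilon>0$, approximating the minimum weight within the factor $n_\mathrm e^{1-1/p-\varepsilon}$ is NP-hard. The exponent is sharp, because one semidefinite program attains the factor $n_\mathrm e^{1-1/p}$. Hardness holds already for a single point load on a slender plane multi-story frame of one material, with unit square panels, no crossing elements, and supports only at the base.

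## 1 Introduction

The lightest truss with prescribed compliance can be found by convex optimization, since its stiffness is linear in the cross-section areas (Bendsøe and Sigmund, 2004). The bending stiffness of a frame element grows faster: quadratically for square sections, and cubically for rectangular sections of fixed width. The design problem for frames is therefore non-convex.

Several global methods are available nonetheless. Toragay et al. (2022) used branch and bound. Tyburec et al. (2021) minimized compliance by the moment-sum-of-squares hierarchy, and Tyburec et al. (2022) treated weight minimization. They scaled the first-order moments of each relaxation to a feasible design, and proved that the resulting optimality gap vanishes in the limit if the minimizers form a convex set. Their examples were solved at orders two and three. Later work added vibration constraints (Tyburec et al., 2026) and reduced the size of the relaxations (Handa et al., 2025a,b). These results leave open what accuracy can be guaranteed at polynomial cost.

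Known hardness results concern neighboring problems. Truss design with discrete sizes is NP-hard (Yates et al., 1982), and so is minimizing $\sum_j|x_j|^q$, $0<q<1$, under linear equations (Ge et al., 2011). Almost-polynomial inapproximability, under quasi-polynomial complexity assumptions, was shown for sparse solutions of linear systems (Arora et al., 1997; Amaldi and Kann, 1998), for sparse vectors in real subspaces (Bhattiprolu et al., 2025), and for subspace distortion (Bhattiprolu, 2026). For the recent progress on codes and lattices, see Gao (2026).

A lower bound on the number of nonzero forces does not bound the weight of a frame, because small forces are cheap to carry. Moreover, a plane lattice of similar elements cannot be wired like an arbitrary matrix, and every one of its elements may be thickened to resist bending.

### 1.1 Aims and novelty

We show that, unless P = NP, the best polynomial-time approximation factor for the problem of Tyburec et al. (2022) has exponent $1/2$ for square sections and $2/3$ for sections of fixed width. The limit applies separately to lower bounds and to feasible designs, however they are computed. To our knowledge, no inapproximability result has been published for this problem.

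The proof has two parts. We first construct linear systems whose least $\ell_q$ quasi-norm is hard to approximate, even when small residuals are allowed. We then realize a tree of copies of such a system as a narrow braced tower. The tree makes the overhead of a crossing-free layout negligible, and levers make bending in unintended places too expensive.

Section 2 collects two facts about sparse tables. Section 3.1 formulates the problem, and Section 3.2 gives the approximation algorithm. Sections 3.3 and 3.4 construct the linear systems, Section 3.5 builds the towers, and Section 3.6 proves the main theorems. Section 4 shows a small tower, and Section 5 discusses the scope of the results.

## 2 Sparse tables and hashing

Fix $\theta\in(0,1)$. A *table* is a real function $\mu$ on a finite set. It is *$S$-sparse* if it has at most $S$ nonzero entries. We write
$$\|\mu\|=\sum_x|\mu(x)|^\theta,\qquad (\pi_*\mu)(y)=\sum_{\pi(x)=y}\mu(x).$$
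The part of the first sum taken over a subset is the *mass* of that subset. The functional $\|\cdot\|$ satisfies the triangle inequality, and $\|\pi_*\mu\|\le\|\mu\|$.

Suppose that $0<q<\theta$ and $\sum_x|\mu(x)|^q\le\Lambda$. Entries other than the $S$ largest satisfy $|\mu(x)|^q\le\Lambda/S$, so their mass is at most
$$\Lambda^{\theta/q}S^{1-\theta/q}.\tag{1}$$

Let $\beta\ge1$ and $\gamma\ge8$ be fixed integers. Throughout, $\nu$ is sufficiently large in terms of all fixed parameters. Set
$$t=\left\lceil\frac{\beta\ln\nu}{\ln\ln\nu}\right\rceil,\qquad S=t^{\gamma(t-2)},\qquad \eta_0=t^{-13}.$$
Let $\mathbb F$ be a field of prime order $P\in[t^{\gamma+20},2t^{\gamma+20}]$. Then
$$S=\nu^{\beta\gamma+o(1)},\qquad P^t=\nu^{\beta(\gamma+20)+o(1)}.\tag{2}$$

We read a vector over $\mathbb F$ of length at most $t^6$ as the coefficients of a polynomial. For $s\in\mathbb F$, let $H_s$ map it to its remainder modulo $(X-s)^t$, a vector in $\mathbb F^t$. The map $H_s$ is linear. If $z$ denotes the first $t$ coefficients, it has the form
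$$H_s(z,y)=z+h_s(y)\tag{3}$$
with $h_s$ linear.

The first lemma is a version of the expansion theorem of Kalev and Ta-Shma (2022), which builds on Kopparty (2015). We include their argument in the form we need. Its application to signed tables follows Berinde et al. (2008).

**Lemma 1.** *Let $\mu$ be a $2S$-sparse table on tuples $(y,f_1,\dots,f_\rho)$, where each $f_i$ is a vector of a fixed length at most $t^6$. Let $\pi_s$ apply $H_s$ to every $f_i$ and leave $y$ unchanged. Then the average of $\|(\pi_s)_*\mu\|$ over $s\in\mathbb F$ is at least $(1-2\rho\eta_0)\|\mu\|$.*

*Proof.* Let $T$ be a set of at most $2S$ polynomials of degree below $t^6$. For $Q\in\mathbb F[Y_0,\dots,Y_{t-1}]$, write $Q[f]=Q(f,f',\dots,f^{(t-1)})$. If all individual degrees of $Q$ are below $t^\gamma$, then $\deg Q[f]<t^{\gamma+7}$. Since $2St^{\gamma+7}<t^{\gamma t}$, some nonzero $Q_0$ of this kind satisfies $Q_0[f]\equiv0$ for all $f\in T$.

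Obtain $Q_i$ by differentiating $Q_{i-1}$ in the variable of highest index that occurs in it. The degrees are below $P$, so this sequence ends with a nonzero constant. Let $i(f)\ge1$ be the first index with $Q_i[f]\not\equiv0$. Call $f$ *regular at $s$* if $Q_{i(f)}[f](s)\neq0$. Each $f\in T$ is irregular at no more than $t^{\gamma+7}\le\eta_0P$ points.

We claim that $H_s$ is injective on the polynomials regular at $s$. Suppose that $f\ne g$ are regular and that $f-g$ has a zero of order $e\ge t$ at $s$. Then $Q_i[f](s)=Q_i[g](s)$ for all $i$, so $i(f)=i(g)=:i$. Let $Y_j$ be the highest variable of $Q_{i-1}$, and expand $Q_{i-1}[f]-Q_{i-1}[g]$ in the derivatives of $f-g$. Because $j<e<P$, the term $Q_i[f]\,(f-g)^{(j)}$ vanishes at $s$ to order exactly $e-j$. All other terms vanish to higher order. This contradicts $Q_{i-1}[f]\equiv Q_{i-1}[g]\equiv0$.

Apply the claim to each of the $\rho$ positions, and discard the tuples with an irregular component. The discarded mass is at most $\rho\eta_0\|\mu\|$ on average, and $\pi_s$ is injective on the remaining support. The triangle inequality finishes the proof. ∎

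The second lemma says that a table with little more mass than its marginal is close to a graph. For a table $\lambda$ on $Z$ and a map $g:Z\to Y$, let $\lambda^g$ be the table on $Z\times Y$ that places $\lambda(z)$ at $(z,g(z))$. Note that
$$\|\lambda^g-\lambda^{g'}\|=2\sum_{g(z)\ne g'(z)}|\lambda(z)|^\theta.\tag{4}$$

**Lemma 2.** *Let $\mu$ be a table on $Z\times Y$, and let $\pi$ be the projection onto $Z$. If $\|\pi_*\mu-\lambda\|\le\eta$ and $\|\mu\|\le\|\lambda\|+\eta$, then $\|\mu-\lambda^g\|=O(\eta)$ for some $g$. The constant depends only on $\theta$.*

*Proof.* If $x_1$ has the largest modulus among real numbers $x_i$, concavity gives
$$\Big|\sum_ix_i\Big|^\theta\le|x_1|^\theta+\theta\sum_{i\ge2}|x_i|^\theta.$$
Let $g(z)$ locate an entry of largest modulus in $\mu(z,\cdot)$, and let $\omega$ be the total mass of all other entries. Then $\|\pi_*\mu\|\le\|\mu\|-(1-\theta)\omega$, so $(1-\theta)\omega\le2\eta$. Finally, $\|\mu-\lambda^g\|\le2\omega+\eta$. ∎

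## 3 Methods

### 3.1 Optimization problem formulation

The problem of Tyburec et al. (2022) is
$$w^*=\min_{\mathbf a\ge\mathbf 0}\ w(\mathbf a)=\sum_{e=1}^{n_\mathrm e}\rho_e\ell_ea_e\quad\text{s.t.}\quad\begin{pmatrix}\overline c_j&-\mathbf f_j^\mathrm T\\-\mathbf f_j&\mathbf K_j(\mathbf a)\end{pmatrix}\succeq0\ \text{ for all load cases } j,\tag{5}$$
where
$$\mathbf K_j(\mathbf a)=\mathbf K_{j,0}+\sum_{e=1}^{n_\mathrm e}\sum_{i=1}^pa_e^i\,\mathbf K_{j,e}^{(i)},\qquad p\in\{2,3\}.$$
Here $a_e$, $\ell_e$ and $\rho_e$ are the areas, lengths and densities. All coefficient matrices are positive semidefinite. We assume that (5) is feasible and that $\mathbf K_j(\mathbf a)\succ0$ for $\mathbf a>\mathbf 0$.

For one load case, the compliance $c(\mathbf a)$ is the least $c$ such that $(\mathbf f^\mathrm T\mathbf u)^2\le c\,\mathbf u^\mathrm T\mathbf K(\mathbf a)\mathbf u$ for all $\mathbf u$. The matrix constraint is equivalent to $c(\mathbf a)\le\overline c$.

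**Definition 1.** A *tower* of width $W$ and height $H$ is a rigid-jointed plane frame on the nodes $\{0,\dots,W\}\times\{0,\dots,H\}$, clamped at the base. Its elements are:

- all horizontal unit segments above the base (*beams*);
- some vertical unit segments (*posts*), including all those on the left edge;
- some rising diagonals of unit squares (*braces*).

Every element has its own area $a_e$, unit density, unit Young modulus, and moment of inertia $a_e^p/12$. The only load is a unit vertical force at one roof node.

No two elements of a tower cross. Towers satisfy the assumptions above with $\mathbf K_0=\mathbf 0$, for any $\overline c>0$.

Let an element have elongation $\Delta\ell_e$, chord rotation $\psi_e$, and end rotations $\varphi_1,\varphi_2$. In the Euler–Bernoulli model, its contribution to $\mathbf u^\mathrm T\mathbf K(\mathbf a)\mathbf u$ is
$$\mathcal E_e=\frac{a_e}{\ell_e}(\Delta\ell_e)^2+\frac{a_e^p}{12\ell_e}\Big[(\varphi_1-\varphi_2)^2+3(\varphi_1+\varphi_2-2\psi_e)^2\Big].\tag{6}$$

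### 3.2 Bounds from one semidefinite program

The algorithm is elementary. It rests on the substitution $z=a^p$, familiar from power-law material models.

**Proposition 1.** *An optimal solution of one linear semidefinite program of polynomial size gives a number $\underline w$ and a design $\mathbf a$ feasible for (5) with*
$$\underline w\le w^*\le w(\mathbf a)\le n_\mathrm e^{1-1/p}\,\underline w.$$

*Proof.* Replace each $a_e^i$ in (5) by a variable $z_{e,i}\ge0$. Impose the semidefinite-representable constraints $z_{e,i}\le z_{e,p}^{i/p}$, and minimize $\sum_e(\rho_e\ell_e)^pz_{e,p}$. Denote the minimum by $\underline w^{\,p}$.

A minimizer of (5) gives a feasible point of value at most $(w^*)^p$, so $\underline w\le w^*$. Conversely, the design $a_e=z_{e,p}^{1/p}$ satisfies $a_e^i\ge z_{e,i}$, so it is feasible for (5). Hölder's inequality bounds its weight. ∎

**Remark 1.** For $\mathbf K_{j,0}=\mathbf 0$, uniform designs give a strictly feasible point and positive upper and lower bounds on the optimum, all of polynomial bit length. A slight increase of all areas repairs a slight infeasibility. The ellipsoid method (Grötschel et al., 1988) therefore achieves the factor $(1+\varepsilon)n_\mathrm e^{1-1/p}$ in polynomial time.

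### 3.3 Consistent families of tables

Consider a Boolean formula with at most $\nu$ variables and $\nu$ clauses, each clause being a disjunction of three literals. Call it *far* if no assignment satisfies more than $9/10$ of the clauses. Distinguishing satisfiable formulas from far ones is NP-hard (Håstad, 2001). This is the only hardness result we use.

In this subsection $\gamma=8$. Let $d$ be the least integer with $t^{d+1}\ge\nu$; then $d\le2t$. We regard assignments, padded with zeros, as vectors $\xi\in\mathbb F^{t^{d+1}}$.

A *view* is a linear function of $\xi$, and its *length* is the number of its coordinates. A table for a view is a table on its image, extended by zero when convenient. A view $U$ *refines* a view $V$ if $V=\pi\circ U$ for a linear map $\pi$. In that case we write $\mu_U|_V=\pi_*\mu_U$. A *system* is a finite set of views. Some of them are *tests*, and each test has a set of forbidden values.

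**Definition 2.** A family of tables $\mu_V$, one for each view of a system, is *$\eta$-consistent* if:

1. all tables are $S$-sparse and $\max_V\|\mu_V\|=1$;
2. $\|\mu_U|_V-\mu_V\|\le\eta$ whenever $U$ refines $V$;
3. the forbidden values of each test have mass at most $\eta$.

We will hash the assignment to short fingerprints and select the fingerprint whose table has the largest mass. Its refinements have almost no additional mass, so Lemma 2 extracts an assignment. The repeated folding below is modeled on the sum-check protocol of Lund et al. (1992).

**Proposition 2.** *One can construct in polynomial time a system of at most $\nu^{86}$ views of length at most $2t^5$, with tests of length $t+3$, such that:*

*(i) a satisfying assignment takes no forbidden value;*

*(ii) if the formula is far, no $t^{-2}$-consistent family exists.*

*Proof.* To *fold* a vector with seed $s$, arrange it as a matrix $\mathbf X$ with $t^2$ rows and replace it by $H_s\mathbf X$. This divides its length by $t$. For $\sigma\in\mathbb F^d$, let $Z_\sigma(\xi)\in\mathbb F^t$ be the result of $d$ folds with seeds $\sigma$.

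The *initial views* are $Z_\sigma$, $(Z_\sigma,\xi_i)$ and $(Z_\sigma,\xi_C)$, for all $\sigma$, all variables $i$ and all clauses $C$. Views of the last kind are the tests. A value is forbidden unless its last three coordinates form a Boolean triple satisfying $C$. This gives (i).

From each initial view we grow a tree of depth $d$. A node at depth $l$ carries $l$ seeds and a view $V$ of length at most $t+3$. This view is a linear function of the vector obtained from $\xi$ by folding with those seeds. For $l<d$, arrange that vector as $\mathbf X$. Every coordinate of $V$ has the form $\sum_{i=1}^{t^2}(\mathbf X\mathbf v_i)_i$ with fixed vectors $\mathbf v_i$.

Let $U=(\mathbf X\mathbf v)_{\mathbf v}$ list these at most $(t+3)t^2$ products. Add $U$ to the system, together with the children
$$V_{s,s'}=H_{s'}\big((H_s\mathbf X\mathbf v)_{\mathbf v}\big),\qquad s,s'\in\mathbb F.$$
Each child is a function of $H_s\mathbf X$, and we append $s$ to its seeds. The number of views is $O(\nu P^{3d})\le\nu^{85+o(1)}$.

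Take a $t^{-2}$-consistent family. The view $U$ refines $V$ and all its children. Applying Lemma 1 twice, we find a child with
$$\max\{\|\mu_V\|,\|\mu_U\|\}\le\|\mu_{V_{s,s'}}\|+O(t^{-2}).$$
Every leaf is refined by some $Z_\sigma$. Start from a view of mass one and descend at most $d\le2t$ levels. We obtain $\sigma$ such that $\lambda=\mu_{Z_\sigma}$ has mass $1-O(1/t)$.

By Lemma 2, the tables of $(Z_\sigma,\xi_i)$ and $(Z_\sigma,\xi_C)$ are within $O(1/t)$ of graphs $\lambda^{g_i}$ and $\lambda^{g_C}$. Fix a clause $C$. By consistency and (4), outside a set of $\lambda$-mass $O(1/t)$ the triple $g_C(z)$ equals $(g_i(z))_{i\in C}$ and satisfies $C$. By averaging, some $z$ has this property for all but an $O(1/t)$ fraction of the clauses. The values $g_i(z)$, with non-Boolean ones replaced by zero, show that the formula is not far. ∎

The tables of these views are too large to write down. We next simulate them by shorter views, in the spirit of proof composition (Arora and Safra, 1998).

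**Proposition 3.** *Let $\mathcal V$ be a system with views of length at most $D\le2t^5$ and tests of length $t+3$. Put $b=\lceil\sqrt t\,\rceil$. One can construct in polynomial time a system $\mathcal V'$ with the same tests and at most $|\mathcal V|^2\nu^{o(1)}$ views, each of length at most $2t+\lceil D/b\rceil$. For $\eta_0\le\eta\le t^{-2}$, if $\mathcal V'$ has an $\eta$-consistent family, then $\mathcal V$ has an $O(t\eta)$-consistent family.*

*Proof.* For $U\in\mathcal V$, choose linear coordinates on its image. Split them into blocks $y_1,\dots,y_b$ of length at most $\lceil D/b\rceil$, which we regard as views. For $\sigma\in\mathbb F^b$, put $z_\sigma=\sum_ih_{\sigma_i}(y_i)$.

Let $\mathcal L_U$ consist of all $z_\sigma$ and of all $H_sV$, where $s\in\mathbb F$ and $U$ refines $V\in\mathcal V$. Write each $L\in\mathcal L_U$ as $\sum_iL_iy_i$, with partial sums $L^{(0)}=0,\dots,L^{(b)}=L$. The system $\mathcal V'$ consists of the tests and, for all $U,L,\sigma,i$, the views
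$$L,\qquad(z_\sigma,y_i),\qquad(z_\sigma,L^{(i)}),\qquad(z_\sigma,L^{(i-1)},y_i).\tag{7}$$
Since $P^b=\nu^{o(1)}$, the size bounds hold.

Take an $\eta$-consistent family for $\mathcal V'$ and fix $U$. Let $\lambda=\mu_{z_{\sigma^*}}$ have the largest mass among the tables $\mu_{z_\sigma}$.

*Step 1: every table in (7) has mass at most $\|\lambda\|+O(b\eta)$.* Fix $L$, and let $M_i$ be the largest mass of a table of $(z_\sigma,L^{(i)})$ over all $\sigma$. Then $M_0\le\|\lambda\|+\eta$.

Consider the last view in (7). By (3),
$$H_s\big(z_\sigma-h_{\sigma_i}(y_i),\,y_i\big)=z_{\sigma'},$$
where $\sigma'$ is $\sigma$ with its $i$-th entry changed to $s$. Lemma 1, with $L^{(i-1)}$ left unchanged, bounds the mass of its table by $M_{i-1}+3\eta$. This view refines $(z_\sigma,y_i)$ and $(z_\sigma,L^{(i)})$. In particular, $M_i\le M_{i-1}+4\eta$. Since $(z_\sigma,L^{(b)})$ refines $L$, the claim follows.

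*Step 2: a table for $U$.* By Lemma 2, the tables of the last three views in (7), taken at $\sigma=\sigma^*$, are within $O(b\eta)$ of graphs over $\lambda$. Let $g_i$ be the map for $(z_{\sigma^*},y_i)$; it does not depend on $L$. Let $G_i$ be the map for $(z_{\sigma^*},L^{(i)})$, with $G_0=0$.

The last view in (7) refines the views of $G_{i-1}$, $g_i$ and $G_i$. Hence (4) gives $G_i=G_{i-1}+L_ig_i$ outside a set of $\lambda$-mass $O(b\eta)$. Therefore $G_b=\sum_iL_ig_i$ outside mass $O(b^2\eta)$. The $S$-sparse table $\hat\mu_U=(g_1,\dots,g_b)_*\lambda$ on the image of $U$ thus satisfies
$$\|\hat\mu_U|_L-\mu_L\|=O(t\eta)\qquad\text{for all }L\in\mathcal L_U.\tag{8}$$

*Step 3: consistency.* If $U$ refines $V$, then $H_sV\in\mathcal L_U\cap\mathcal L_V$ for every $s$. By (8), every hash of the $2S$-sparse table $\hat\mu_U|_V-\hat\mu_V$ has mass $O(t\eta)$. By Lemma 1, so does the table itself.

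A test $V$ also belongs to $\mathcal V'$ and refines every $H_sV$. The same argument gives $\|\hat\mu_V-\mu_V\|=O(t\eta)$, which bounds its forbidden mass.

Finally, some view of $\mathcal V'$ has mass one. If it is a test, use the last estimate. Otherwise, use Step 1 and (8) with $L=z_{\sigma^*}$. In both cases some $\hat\mu_U$ has mass at least $1-O(t\eta)\ge1/2$. A common rescaling of the tables completes the proof. ∎

### 3.4 Hard linear systems

Let $\mathbf A$ have entries in $\{0,\pm1\}$, and let $\mathbf e_1$ be the first unit vector. We call $\mathbf A$

- *$k$-light* if $\mathbf A\mathbf x=\mathbf e_1$ has an integer solution with $\|\mathbf x\|_1\le k$;
- *$(q,\Lambda,\zeta)$-heavy* if every real $\mathbf x$ with $\|\mathbf A\mathbf x-\mathbf e_1\|_\infty\le\zeta$ satisfies $\|\mathbf x\|_q^q\ge\Lambda$.

**Proposition 4.** *Put $c_0=2^{15}$. For fixed $q\in(0,1)$ and $C\ge1$, a formula can be mapped in polynomial time to a matrix $\mathbf A$ and a rational $\zeta\in[\nu^{-O(1)},1]$ with the following properties. If the formula is satisfiable, $\mathbf A$ is $\nu^{c_0}$-light. If it is far, $\mathbf A$ is $(q,\nu^C,\zeta)$-heavy.*

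*Proof.* Take $\theta=(1+q)/2$ and $\gamma=8$. Choose $\beta$ so large that (1) is at most $1/\nu$ for $\Lambda=\nu^C$.

Apply Proposition 3 eight times to the system of Proposition 2. The final system has at most $\nu^{86\cdot2^8+o(1)}\le\nu^{c_0}$ views, each of length at most $5t$. For a far formula it has no $\eta_0$-consistent family, because $O(t^8\eta_0)\le t^{-2}$.

The unknowns $\mathbf x$ are the entries of all tables of this system. There are polynomially many of them by (2). The first equation says that the entries of one fixed table sum to one. The other equations say that $\mu_U|_V=\mu_V$ whenever $U$ refines $V$, and that forbidden entries vanish. A satisfying assignment $\xi$ gives a solution with a single entry $1$ in each table, at $V(\xi)$.

Choose $\zeta\ge\nu^{-O(1)}$ with $P^{5t}\zeta^\theta\le1/\nu$. Suppose that $\|\mathbf A\mathbf x-\mathbf e_1\|_\infty\le\zeta$ and $\|\mathbf x\|_q^q<\nu^C$. Keep the $S$ largest entries of each table. By (1), conditions 2 and 3 of Definition 2 then hold with error $3/\nu$. By the first equation, some table has mass at least $1/2$. Rescaling gives an $\eta_0$-consistent family, so the formula is not far. ∎

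The exponent $c_0$ does not depend on $C$. This allows us to amplify the gap until it is nearly as large as the number of unknowns permits.

**Proposition 5.** *For fixed $q\in(0,1)$ and $\varepsilon>0$, a formula can be mapped in polynomial time to a matrix $\mathbf A$ with $n\ge\nu$ columns and a rational $\zeta\in[n^{-O(1)},1]$ with the following properties. If the formula is satisfiable, $\mathbf A$ is $n^\varepsilon$-light. If it is far, $\mathbf A$ is $(q,n^{1-q-\varepsilon},\zeta)$-heavy.*

*Proof.* Choose $\theta\in(q,1)$ close to one, and then large constants $\gamma$ and $C$. Let $\mathbf B$ and $\zeta_B$ be given by Proposition 4 with $\theta$ in place of $q$. The matrix $\mathbf B$ has $n_B\le\nu^{c_1}$ columns, where $c_1$ depends only on $\theta$ and $C$.

Now choose $\beta$ large. We use Section 2 with these new parameters $\theta,\beta,\gamma$, and embed $\{1,\dots,n_B\}$ in $\mathbb F^t$. Put $j_0=\lceil2\beta\gamma/(qC)\rceil$.

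For every word $\sigma$ over $\mathbb F$ of length at most $j_0$, introduce a table $\lambda_\sigma$ on $\mathbb F^t$. For words shorter than $j_0$, also introduce a table $\mu_\sigma$ on $\mathbb F^t\times\{1,\dots,n_B\}$. The equations say that $\lambda_\emptyset$ is the indicator of the origin, and that
$$\mathbf B\,\mu_\sigma(z,\cdot)=\lambda_\sigma(z)\,\mathbf e_1,\qquad\lambda_{\sigma s}=(H_s)_*\mu_\sigma\tag{9}$$
for all $z$ and $s$. Only $\lambda_\emptyset(0)=1$ is inhomogeneous, and we list it first. The number of unknowns satisfies
$$P^t\le n\le\nu^{\beta(\gamma+20)+c_1+o(1)}.$$

If $\mathbf B$ is $\nu^{c_0}$-light with solution $\mathbf x_B$, set $\mu_\sigma(z,\cdot)=\lambda_\sigma(z)\mathbf x_B$ recursively. This gives an integer solution of $\ell_1$ norm at most $4(P\nu^{c_0})^{j_0}$. For large $C$ and $\beta$, this is at most $n^\varepsilon$.

Let the formula be far. Put $\Lambda=S^{1-q/\theta}$ and $\omega=(\nu P^t)^{-1/\theta}$, and choose a rational $\zeta\in[\zeta_B\omega/2,\zeta_B\omega]$. Suppose that some $\mathbf x$ with residual at most $\zeta$ has $\|\mathbf x\|_q^q<\Lambda$.

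If $|\lambda_\sigma(z)|\ge\omega$, heaviness of $\mathbf B$ applies to $\mu_\sigma(z,\cdot)/\lambda_\sigma(z)$. The other points $z$ have total mass at most $1/\nu$. Hence
$$\|\mu_\sigma\|\ge\nu^C\big(\|\lambda_\sigma\|-1/\nu\big).$$
By (1), $\mu_\sigma$ has mass at most one outside its $S$ largest entries. Lemma 1 and (9) then give a seed $s$ with
$$\|\lambda_{\sigma s}\|\ge(1-2\eta_0)(\|\mu_\sigma\|-1)-1-1/\nu\ge\tfrac12\nu^C\|\lambda_\sigma\|,$$
provided that $\|\lambda_\sigma\|\ge1/2$.

This condition holds for the empty word. After $j_0$ steps, we reach a table of mass at least $\frac12(\nu^C/2)^{j_0}>S^{1/q}$. On the other hand, every table has mass at most $\|\mathbf x\|_q^\theta\le S^{1/q}$. This is a contradiction.

Thus $\mathbf A$ is $(q,\Lambda,\zeta)$-heavy, and
$$\frac{\ln\Lambda}{\ln n}\ge\Big(1-\frac q\theta\Big)\frac{\beta\gamma}{\beta(\gamma+20)+c_1}-o(1)\ge1-q-\varepsilon$$
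by the choice of the constants. ∎

### 3.5 From linear systems to towers

The construction extends the classical observation that braces in a square grid equate the shears of its rows and columns (Bolker and Crapo, 1979). We combine it with the substitution of a linear system into its own unknowns, as in Arora et al. (1997).

Let $\mathbf A\in\{0,\pm1\}^{m\times n}$ and $\zeta\in(0,1]$. Put $R=\lceil n^2/\zeta\rceil$, and fix a depth $J\ge2$.

**Horizontal layout.** A *bay* is a vertical strip of unit width, and a *span* is a run of consecutive bays. The vertical lines bounding a span have posts in every story. The tower consists of $J$ identical *blocks*, placed side by side.

Each bay of a block is labeled by a linear form in $\mathbf r\in\mathbb R^m$. With $\mathbf s=\mathbf A^\mathrm T\mathbf r$, the spans of a block are as follows.

| Type | One span for each | Labels of its bays, from left to right |
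|---|---|---|
| I | row $i$ | $r_i,\ -r_i$ |
| II | column $j$ | $A_{ij}r_i$ for each $A_{ij}\neq0$, then $-s_j$ |
| III | column $j$ | $-s_j$ repeated $R$ times, then $Rs_j$ |

The labels in each span sum to zero. In spans of types II and III, every bay except the last is a *copy*. The *original* of a type II copy is the type I bay with the same label. The original of a type III copy is the last bay of the $j$-th type II span.

**Vertical layout.** Go through the words $\alpha$ over $\{1,\dots,n\}$ of length $|\alpha|<J$ in depth-first order, starting with the empty word. The word $\alpha$ uses block $|\alpha|+1$. For each word, add the following stories on top of those already built:

1. a *release* story, which has no braces and lacks exactly the posts interior to the spans of this block;
2. for each copy in this block, a story with all posts and two braces, one in the copy and one in its original;
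3. if $\alpha=\alpha'j$, a story with all posts and two braces, one in the type I bay $r_1$ of this block and one in the bay $Rs_j$ of the preceding block.

The word $\alpha$ is *active* on the floors from the top of its release story to the bottom of the next release story of the same block, or to the roof. Thus it is active in all stories of its descendants.

The span $(r_1,-r_1)$ of the first block is leftmost. The load acts upward at its middle roof node $(1,H)$.

**Proposition 6.** *Let $q=2/(p+1)$. If $\mathbf A$ is $(q,\Lambda,\zeta)$-heavy with $0<\Lambda\le n$, then every design of this tower with finite compliance satisfies*
$$c(\mathbf a)\,w(\mathbf a)^p\ge\Lambda^{(p+1)J}R^{-2J}.$$

*Proof.* Let $\mathbf K(\mathbf a)\mathbf u=\mathbf f$, so that $\sum_e\mathcal E_e=c(\mathbf a)$. Define
$$m_e=-\frac{a_e^p}{2\ell_e}(\varphi_1+\varphi_2-2\psi_e).$$
Since $\ell_e\ge1$, formula (6) gives $m_e^2\le a_e^p\mathcal E_e$. Hölder's inequality yields
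$$\sum_e|m_e|^q\le\big(c(\mathbf a)\,w(\mathbf a)^p\big)^{1/(p+1)}.\tag{10}$$
For any virtual displacement $\mathbf v$ with no elongations and no nodal rotations, (6) also gives
$$\mathbf f^\mathrm T\mathbf v=\mathbf u^\mathrm T\mathbf K(\mathbf a)\mathbf v=\sum_em_e\psi_e(\mathbf v).\tag{11}$$

We now construct such displacements. Take vectors $\mathbf r^\alpha\in\mathbb R^m$ for $|\alpha|<J$, and one-component vectors $\mathbf r^\alpha=(r_1^\alpha)$ for $|\alpha|=J$, subject only to
$$r_1^{\alpha j}=R\,(\mathbf A^\mathrm T\mathbf r^\alpha)_j.\tag{12}$$

Give every beam the slope equal to its label, evaluated at $\mathbf r^\alpha$ for the active word $\alpha$ of its block. Use zero if no word is active yet. The vertical displacements then vanish at the ends of all spans. They change from floor to floor only where posts are missing.

Next, translate each floor horizontally. A brace in a bay of slope $\psi$ keeps its length if the upper floor moves by $-\psi$ relative to the lower one. The two braces of a story require the same relative motion, by the labeling and (12). In release stories, choose zero relative motion.

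The resulting $\mathbf v$ has no elongations, and $\mathbf f^\mathrm T\mathbf v=r_1^\emptyset$. Every chord rotation is zero or the value of a label. By (12), it is therefore a single component of some $\mathbf r^\alpha$ times a factor of modulus at most one. Collecting terms in (11), we obtain vectors $\mathbf b^\alpha$ such that
$$r_1^\emptyset=\sum_\alpha(\mathbf b^\alpha)^\mathrm T\mathbf r^\alpha\ \text{ whenever (12) holds},\qquad\sum_\alpha\|\mathbf b^\alpha\|_q^q\le\sum_e|m_e|^q.$$

Two linear forms that agree on the subspace (12) differ by a combination of its equations. Hence there are multipliers $y_\alpha$, with $y_\emptyset=1$, such that
$$y_\alpha\mathbf e_1=\mathbf b^\alpha+R\mathbf A\,(y_{\alpha j})_{j=1}^n\quad(|\alpha|<J),\qquad y_\alpha=b_1^\alpha\quad(|\alpha|=J).$$

Put $G=\Lambda/R^q$. Since $q\ge1/2$, we have $G\le\zeta^q\le1$. Let $T_\alpha$ be the sum of $\|\mathbf b^{\alpha'}\|_q^q$ over the words $\alpha'$ that begin with $\alpha$, including $\alpha$ itself. We prove by downward induction that
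$$T_\alpha\ge G^{J-|\alpha|}|y_\alpha|^q.$$

This is clear if $|\alpha|=J$ or $y_\alpha=0$. Otherwise there are two cases.

- If $\|\mathbf b^\alpha\|_\infty>\zeta|y_\alpha|$, then $T_\alpha\ge\zeta^q|y_\alpha|^q\ge G|y_\alpha|^q$, which suffices.
- If not, heaviness applies to the vector $(Ry_{\alpha j}/y_\alpha)_j$. It gives $\sum_j|y_{\alpha j}|^q\ge G|y_\alpha|^q$, and the induction hypothesis finishes the step.

Thus $\sum_e|m_e|^q\ge G^J$. The assertion follows from (10), because $q(p+1)=2$. ∎

**Proposition 7.** *Let $\mathbf A$ be $k$-light for an integer $1\le k\le n$, and let $n_\mathrm e$ exceed a suitable absolute constant. Put*
$$\tau=R^{-2J}n_\mathrm e^{-5},\qquad\overline w=4k^J\tau,\qquad\overline c=16\,(k/R)^{2J}\tau^{-p}.\tag{13}$$
*Then some design $\mathbf a>\mathbf 0$ of the tower has $w(\mathbf a)\le\overline w$ and $c(\mathbf a)\le\overline c$.*

*Proof.* All implied constants in this proof are absolute. Let $\mathbf u$ be any displacement, and put $E=\sum_e|\Delta\ell_e|$.

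Vertical displacements vary by at most $E$ along an unbroken line of posts. Horizontal displacements vary by at most $E$ along a floor. Consequently, each of the following holds up to $O(E)$:

- the slope of a bay is constant while its word is active;
- the slopes in a span sum to zero;
- the two braced bays of a story have equal slopes.

For $|\alpha|<J$, let $r_i^\alpha$ be the slope of the type I bay $r_i$ on the first floor where $\alpha$ is active. Going through the three span types in order, we see that every slope differs from its label at $\mathbf r^\alpha$ by $O(mRE)$.

For $|\alpha|=J-1$, assign to the word $\alpha j$ the last two beams of the $j$-th type III span on that same floor. Define $r_1^{\alpha j}$ as $R/(R+1)$ times the slope of the last beam minus that of its neighbor. The labels of these beams differ by $(R+1)s_j$. Hence all equations (12) hold up to $O(mRE)$.

Let $\mathbf x$ be the integer solution given by lightness. Multiply the approximate equations (12) by $x_j/R$ and sum over $j$. This gives
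$$r_1^\alpha=R^{-1}\sum_jx_jr_1^{\alpha j}+O(kmE).$$
We have $\mathbf f^\mathrm T\mathbf u=r_1^\emptyset+O(E)$, $k\le R$ and $Jkm\le n_\mathrm e$. Iterating, we obtain
$$\mathbf f^\mathrm T\mathbf u=\sum_{|\alpha|=J}y_\alpha r_1^\alpha+O(n_\mathrm eE),\qquad y_{j_1\dots j_J}=R^{-J}x_{j_1}\cdots x_{j_J}.$$
The support $\mathcal S$ of $\mathbf y$ has at most $k^J$ words, and $\|\mathbf y\|_2\le(k/R)^J$. Therefore
$$(\mathbf f^\mathrm T\mathbf u)^2\le2(k/R)^{2J}\sum_{\alpha\in\mathcal S}(r_1^\alpha)^2+O(n_\mathrm e^3)\sum_e(\Delta\ell_e)^2.\tag{14}$$

Give the area $\tau$ to the beams assigned to words in $\mathcal S$, and the area $\tau/n_\mathrm e$ to all other elements. The weight is at most $2k^J\tau+\sqrt2\,\tau\le\overline w$.

The bracket in (6) is at least $3(\varphi_i-\psi_e)^2$ for either end $i$. Two adjacent beams of area $\tau$ with slopes $\psi,\psi'$ therefore contribute at least $\tau^p(\psi-\psi')^2/8$ in bending. The assigned pairs are disjoint, so
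$$\mathbf u^\mathrm T\mathbf K(\mathbf a)\mathbf u\ge\frac{\tau^p}8\sum_{\alpha\in\mathcal S}(r_1^\alpha)^2+\frac{\tau}{2n_\mathrm e}\sum_e(\Delta\ell_e)^2.$$
Comparison with (14) gives $c(\mathbf a)\le\max\{\overline c,\ O(n_\mathrm e^4)/\tau\}$. Since $p\ge2$, we have $\overline c\ge16n_\mathrm e^5/\tau$, so the maximum is $\overline c$. ∎

### 3.6 The approximation threshold

**Theorem 1.** *Fix $p\in\{2,3\}$ and $\varepsilon>0$. Given a tower of width at most $n_\mathrm e^\varepsilon$ and positive rationals $\overline c,\overline w$, it is NP-hard to distinguish between the following cases:*

*(a) some design has $c(\mathbf a)\le\overline c$ and $w(\mathbf a)\le\overline w$;*

*(b) every design of finite compliance satisfies*
$$\frac{c(\mathbf a)}{\overline c}\left(\frac{w(\mathbf a)}{\overline w}\right)^p\ge n_\mathrm e^{\,p-1-\varepsilon}.$$

*This remains true when the numerators and denominators of $\overline c$ and $\overline w$ are bounded by a polynomial in $n_\mathrm e$.*

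*Proof.* We may assume $\varepsilon<1$. Apply Proposition 5 with $q=2/(p+1)$ and accuracy $\varepsilon'=\varepsilon/11$. Put $k=\lceil n^{\varepsilon'}\rceil$ and $\Lambda=n^{1-q-\varepsilon'}$. Build the tower with a constant depth $J$, to be chosen below, and take $\overline c,\overline w$ from (13).

A satisfiable formula gives case (a) by Proposition 7. For a far formula, note that $\overline c\,\overline w^{\,p}=4^{p+2}k^{(p+2)J}R^{-2J}$. Proposition 6 then gives
$$\frac{c(\mathbf a)\,w(\mathbf a)^p}{\overline c\,\overline w^{\,p}}\ge4^{-p-2}\left(\frac{\Lambda^{p+1}}{k^{p+2}}\right)^J\ge n^{J(p-1-10\varepsilon')}$$
for large $n$, because $(p+1)(1-q)=p-1$.

A block has at most $n^{c_2}$ bays, where $c_2$ does not depend on $J$. There are between $n^{J-1}$ and $2n^{J-1}$ words, and each adds at most $n^{c_2}+2$ stories. Hence, for large $n$,
$$W\le Jn^{c_2},\qquad n^{J-1}\le n_\mathrm e\le n^{J+2c_2}.$$
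For a sufficiently large constant $J$, we obtain both $W\le n_\mathrm e^\varepsilon$ and case (b). The construction takes polynomial time, and the numbers in (13) have polynomially bounded numerators and denominators. ∎

**Theorem 2.** *Fix $p\in\{2,3\}$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm performs any one of the following tasks on all towers:*

1. *find a design feasible for (5) of weight at most $n_\mathrm e^{1-1/p-\varepsilon}w^*$;*
2. *find a lower bound $\underline w\le w^*$ with $w^*\le n_\mathrm e^{1-1/p-\varepsilon}\underline w$;*
3. *approximate the least compliance under a given weight bound within the factor $n_\mathrm e^{p-1-\varepsilon}$.*

*Proof.* Use Theorem 1 with $\varepsilon/2$. In case (a), $w^*\le\overline w$. In case (b), $w^*\ge n_\mathrm e^{1-1/p-\varepsilon/(2p)}\overline w$. Either of the first two tasks separates these cases.

Similarly, the least compliance at weight $\overline w$ is at most $\overline c$ in case (a). It is at least $n_\mathrm e^{p-1-\varepsilon/2}\,\overline c$ in case (b). ∎

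## 4 Example

The figure shows the layout of Section 3.5 for $\mathbf A=(1)$. For legibility, it uses one block and $R=2$. The labels of the seven bays appear below the clamped base.

```
    f
+---+---+---+---+---+---+---+
|   |   |   | / |   | / |   |
+---+---+---+---+---+---+---+
|   |   |   | / | / |   |   |
+---+---+---+---+---+---+---+
| / |   | / |   |   |   |   |
+---+---+---+---+---+---+---+
|       |       |           |
=============================
  r  -r   r  -r  -r  -r  2r
```

The ground story releases the interior lines of the three spans. Suppose that the loaded node rises by $r$ and no element changes length. The braces then force the slopes shown, and the last bay rotates twice as much as the first.

The third span is thus a lever, and the load is resisted most cheaply by bending at its end. In the full construction, each lever drives another copy of the system, and bending is economical only after the last lever.

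## 5 Results and discussion

Proposition 1 and Theorem 2 determine the exponent of polynomial-time approximability for minimum-weight frames without prescribed stiffness, assuming P ≠ NP. It is $1/2$ for quadratic moments of inertia and $2/3$ for cubic ones. The hard instances need no linked design variables, additional load cases, interior supports, or disparate element lengths.

In the method of Tyburec et al. (2022), the scaling factor $\delta^*$ equals the ratio of the upper bound to the lower bound. Theorem 2 limits every modification of that method which runs in polynomial time, whether it changes the monomial basis, adds valid inequalities, or recovers the design differently. Unless P = NP, none can guarantee a ratio of $n_\mathrm e^{1-1/p-\varepsilon}$. This is compatible with convergence of the hierarchy as its order grows.

The result is a worst-case asymptotic statement, and its constants are large. The hard towers are very slender, so axial stiffness costs almost nothing. As in (5), buckling and stress limits are not modeled. We have not determined the threshold under bounds on slenderness, or for ground structures that contain every post and brace of the lattice.
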